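\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\yo}{\mathring{y}}
\newcommand{\tb}{\tilde{b}}

\title{A Short Stability Proof for Observers on Lie Groups\\ with Biased Input Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khosravian, Trumpf, Mahony and Lageman designed an observer for the state and the constant input bias of a left-invariant system on a Lie group. They treated its asymptotic and its exponential stability by two different arguments. We obtain both results from one scalar differential inequality. We assume a right-invariant $C^2$ cost, a symmetric positive definite bias gain, a bounded and uniformly positive definite state gain, and bounds on the input and on the adjoint map of the state and its inverse. The error is uniformly locally asymptotically stable if zero error is a strict local minimum and an isolated critical point of the cost. It is uniformly locally exponentially stable if this minimum is nondegenerate. The proof uses neither Barbalat's lemma, nor linearization, nor persistency of excitation, and it needs no matrix representation of the group.
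\end{abstract}

\section{Introduction}

Velocity sensors on moving bodies usually have an unknown offset, which an observer must estimate together with the configuration. Observers that do so were first developed for particular groups, for instance for attitude on $\mathsf{SO}(3)$ \cite{MHP} and for pose on $\mathsf{SE}(3)$ \cite{VCSO}. Khosravian, Trumpf, Mahony and Lageman \cite{KTML} gave a design for general Lie groups, extending the gradient-like observers of \cite{LTM}. Their gain may be non-symmetric and time-varying, and their cost function may have a degenerate minimum.

The error dynamics of this observer are non-autonomous unless the group is Abelian, and the stability analysis in \cite{KTML} has two parts. Asymptotic stability \cite[Theorem 5.1]{KTML} is derived from an energy function and two applications of Barbalat's lemma, which require bounds on the derivatives of the input and of the gain. For exponential stability \cite[Theorem 5.3]{KTML}, the dynamics are linearized and transformed to a standard form from adaptive control. Persistency of excitation is then checked in a matrix representation, a theorem of Lor\'ia and Panteley \cite{LP} is applied, and Lyapunov's indirect method leads back to the nonlinear system.

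Direct Lyapunov proofs are known for related observers. The closest are those of Wang and Tayebi \cite{WT}, for a hybrid observer on $\mathsf{SE}(3)$, and of Chang \cite{Chang}, for observers that evolve in the matrix space surrounding the group. Both add to the energy a small product of the state error and the bias error, and both obtain global exponential convergence. They rely on quadratic lower bounds for the cost and its dissipation, so they do not cover degenerate minima. Strict Lyapunov functions for adaptive systems are constructed in \cite{MQM,LPM}, and under Matrosov-type conditions in \cite{MN}.

In this paper we prove both stability theorems of \cite{KTML} by one elementary argument (Theorem \ref{thm:main}). Let $X$ be the state, $z$ the logarithm of the group error and $\tb$ the bias error. Under the boundedness assumptions of Section \ref{sec:observer}, the variable
\[
v=\tb+\Ad_X^{-1}z \qquad\text{satisfies}\qquad \dot v=-v+O(|z|)
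\]
near zero error. The energy dissipates when $z\neq0$, and $v$ decays by itself when $z$ is small. Adding a multiple of $|v|^2$ to the energy therefore gives a linear differential inequality. A tolerance $\delta$ in this inequality accounts for degenerate minima, and the exponential result is the case $\delta=0$. The gain and the input are never differentiated. Since the added term is a square, there are also no indefinite quadratic forms to compare.

The ingredients have a history. The energy function is that of \cite{KTML}. The variable $v$ is the change of coordinates behind Luenberger's reduced-order observer \cite{Lue}, used here only for analysis. A similar square appears in the study of PID control on Lie groups in \cite{ZSL}, and expanding $|v|^2$ produces a product term of the kind used in \cite{WT,Chang}. Using a second function where the energy stops decreasing is Matrosov's idea \cite{Mat}. Our contribution is to combine these into a short proof for the general observer.

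Sections \ref{sec:notation} and \ref{sec:problem} fix the notation and the problem. Section \ref{sec:error} defines the errors and, for completeness, gives a brief proof of the autonomy criterion of \cite{KTML}. Section \ref{sec:observer} contains the stability theorem and its proof, Section \ref{sec:example} an example, and Section \ref{sec:conclusion} the conclusion. The Appendix checks that the hypotheses of \cite{KTML} imply ours, with the conventions that matrix Lie groups are closed and that bounds are common to the trajectories considered. Theorem numbers in \cite{KTML} refer to its arXiv version.

\section{Notation and Definitions}\label{sec:notation}

Throughout, $G$ is a connected real Lie group of finite dimension, with identity $I$ and Lie algebra $\g$. For $S\in G$ and $\xi\in\g$, we write $S[\xi]=T_IL_S\,\xi$ and $[\xi]S=T_IR_S\,\xi$ for the left and right translates of $\xi$. The adjoint maps are $\Ad_S\xi=S[\xi]S^{-1}$ and $\ad_\xi$, and $\log$ is the inverse of $\exp$ near $I$. A star denotes the dual of a linear map. Once an inner product on $\g$ is fixed, $|\cdot|$, $\|\cdot\|$, $\nabla$ and $\top$ denote the associated norm, operator norm, gradient and transpose.

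Let $x(t)$ be an error measured in local coordinates. We call $x=0$ \emph{uniformly locally asymptotically stable} if it has a neighbourhood $\Omega$ such that, for each $\rho>0$:
\begin{itemize}
\item solutions starting close enough to $0$ satisfy $|x(t)|<\rho$ for all $t\ge t_0$;
\item for some $T$, all solutions starting in $\Omega$ satisfy $|x(t)|<\rho$ for all $t\ge t_0+T$.
\end{itemize}
We call it \emph{uniformly locally exponentially stable} if $|x(t)|\le Ce^{-\lambda(t-t_0)}|x(t_0)|$ for $x(t_0)\in\Omega$, with $C,\lambda>0$. The neighbourhoods and constants must not depend on the initial time $t_0$ or on the trajectory.

\section{Problem Formulation}\label{sec:problem}

The system and its measurements are
\begin{equation}\label{eq:system}
\dot X=X[u],\qquad y=h(X,\yo),\qquad u_y=u+b .
\end{equation}
Here $X\in G$ is the state, $u(t)\in\g$ is a continuous input, and $b\in\g$ is an unknown constant. The map $h$ is a transitive right action of $G$ on a manifold $M$, so that $h(XS,\cdot)=h(S,h(X,\cdot))$, and $\yo\in M$ is a known constant. Several outputs are included by taking for $M$ an orbit in the product of their spaces. The task is to form estimates $\hat X$ and $\hat b$ of $X$ and $b$ from $y$ and $u_y$.

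\section{Estimation Errors and Autonomy}\label{sec:error}

As in \cite{KTML}, the errors are
\[
E=\hat XX^{-1},\qquad \tb=\hat b-b .
\]
Any observer on $G\times\g$ driven by the measurements can be written as
\[
\dot{\hat X}=\hat X[u_y-\hat b]-[a]\hat X,\qquad \dot{\hat b}=\beta ,
\]
where $a$ and $\beta$ are $\g$-valued functions of $(\hat X,y,\hat b,u_y,t)$. Then $\dot E=-[\Ad_{\hat X}\tb+a]E$ and $\dot{\tb}=\beta$. These dynamics are \emph{autonomous} if there are functions $F,H$ such that, for all $X,\hat X,b,\hat b,u_y,t$,
\begin{equation}\label{eq:aut}
\Ad_{\hat X}\tb+a=F(E,\tb),\qquad \beta=H(E,\tb).
\end{equation}
The following is \cite[Theorem 4.1]{KTML}. It is not needed for the stability proof.

\begin{proposition}
The error dynamics are autonomous if and only if
\begin{enumerate}
\item[(a)] $a$ and $\beta$ are independent of $\hat b,u_y,t$, and invariant under $(\hat X,y)\mapsto(\hat XZ,h(Z,y))$ for every $Z\in G$; and
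\item[(b)] $\Ad_Z=\Id$ for every $Z\in G$, that is, $G$ is Abelian.
\end{enumerate}
\end{proposition}

\begin{proof}
If (a) and (b) hold, take $Z=X^{-1}$ to get \eqref{eq:aut}. Conversely, assume \eqref{eq:aut}. Since $b$ is not an argument of $a$ or $\beta$, we may evaluate them with $b=\hat b$. This gives $a=F(E,0)$ and $\beta=H(E,0)$, hence (a). It follows that $\Ad_{\hat X}\tb=F(E,\tb)-F(E,0)$. Taking $X=\hat X$ shows that $\Ad_{\hat X}$ does not depend on $\hat X$, hence (b).
\end{proof}

\section{The Observer and Its Stability}\label{sec:observer}

The observer of \cite{KTML} is
\begin{equation}\label{eq:observer}
\dot{\hat X}=\hat X[u_y-\hat b]-K\,\mathrm{D}_1\phi(\hat X,y),\qquad
\dot{\hat b}=\Gamma\,(T_IL_{\hat X})^*\,\mathrm{D}_1\phi(\hat X,y).
\end{equation}
Here $\phi\colon G\times M\to\mathbb{R}$ is a cost and $\mathrm{D}_1\phi$ is its differential in the first argument. The gain $K=K(\hat X,y,\hat b,u_y,t)$ is a linear map $T^*_{\hat X}G\to T_{\hat X}G$. The gain $\Gamma\colon\g^*\to\g$ is constant, symmetric and positive definite. We take $K$ regular enough for solutions to exist locally, for example continuous. The proof applies to every locally absolutely continuous solution, with derivatives taken almost everywhere.

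Give $\g$ the inner product $\langle\xi,\zeta\rangle=(\Gamma^{-1}\xi)(\zeta)$, and express $K$ as a linear map $\cK\colon\g\to\g$ through
\begin{equation}\label{eq:K}
K=T_IL_{\hat X}\circ\cK\circ\Gamma\circ(T_IL_{\hat X})^* .
\end{equation}
We assume that there are constants $\mu,k>0$ and a neighbourhood $\cN$ of $(I,0)$ such that, along all trajectories considered:
\begin{enumerate}
\item[(B1)] $|u|$, $\|\Ad_X\|$ and $\|\Ad_X^{-1}\|$ are at most $\mu$;
\item[(B2)] while $(E,\tb)\in\cN$, we have $\|\cK\|\le\mu$ and $\langle\xi,\cK\xi\rangle\ge k|\xi|^2$ for all $\xi\in\g$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Consider the observer \eqref{eq:observer} for the system \eqref{eq:system}, with $\Gamma$ symmetric positive definite. Assume \textup{(B1)} and \textup{(B2)}. Let $\phi$ be $C^2$ and right invariant, meaning that $\phi(\hat XZ,h(Z,y))=\phi(\hat X,y)$ for all $\hat X,Z,y$.
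\begin{enumerate}
\item[(i)] If $I$ is a strict local minimum and an isolated critical point of $\phi(\cdot,\yo)$, then $(E,\tb)=(I,0)$ is uniformly locally asymptotically stable.
\item[(ii)] If $I$ is a critical point of $\phi(\cdot,\yo)$ with positive definite Hessian, then $(E,\tb)=(I,0)$ is uniformly locally exponentially stable.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypothesis of (ii) implies that of (i), so we treat both together. Put
\[
z=\log E,\qquad x=(z,\tb),\qquad f(z)=\phi(\exp z,\yo)-\phi(I,\yo),\qquad A=\Ad_X .
\]
Fix $r>0$ so small that the ball $|x|\le r$ lies in the chart and in $\cN$, and that $f(z)>0$ and $\nabla f(z)\neq0$ for $0<|z|\le r$. Define $J=J(z)$ by $J\xi=\frac{d}{ds}\big|_{s=0}\log(E\exp s\xi)$. It is smooth and invertible, and $J(0)=\Id$. On the ball, $J$ and $J^{-1}$ are bounded and
\begin{equation}\label{eq:taylor}
J-\Id=O(|z|),\qquad \nabla f=O(|z|),\qquad f=O(|z|^2).
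\end{equation}
These implied constants, and the positive constants $\kappa,C_1,C_2,C_3$ below, depend only on $G,\phi,\yo,\Gamma,r,\mu,k$.

\medskip\noindent\emph{Step 1: the energy decreases.}
Let $\eta=\dot{\hat b}$. By \eqref{eq:observer} and right invariance with $Z=X^{-1}$, every $\xi\in\g$ satisfies
\[
\langle\eta,\xi\rangle=\tfrac{d}{ds}\big|_{0}\,\phi(\hat X\exp s\xi,\,y)
=\tfrac{d}{ds}\big|_{0}\,\phi(E\exp sA\xi,\,\yo)=\langle\nabla f,JA\xi\rangle .
\]
Also $\dot{\hat X}=\hat X[u-\tb-\cK\eta]$, so $\dot E=-E[A(\tb+\cK\eta)]$. The error dynamics are thus
\begin{equation}\label{eq:error}
\dot z=-JA(\tb+\cK\eta),\qquad \dot{\tb}=\eta=(JA)^\top\nabla f .
\end{equation}
For $\cL(x)=f(z)+\frac12|\tb|^2$, they give
\begin{equation}\label{eq:energy}
\dot\cL=-\langle\eta,\tb+\cK\eta\rangle+\langle\tb,\eta\rangle
\le-k|\eta|^2\le-\kappa|\nabla f|^2 ,
\end{equation}
because $(JA)^{-1}$ is bounded. For $0<\rho\le r$, let $m(\rho)=\min\{\cL(x):\rho\le|x|\le r\}>0$. By \eqref{eq:energy}, a solution starting in
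\[
\Omega_\rho=\{x:|x|<\rho,\ \cL(x)<m(\rho)\}
\]
cannot reach $|x|=\rho$. Its velocity is bounded, so it exists for all $t\ge t_0$. This proves uniform stability. From now on let $x(t_0)\in\Omega_r$.

\medskip\noindent\emph{Step 2: an auxiliary variable decays.}
Let $v=\tb+A^{-1}z$. From \eqref{eq:error} and $\frac{d}{dt}A^{-1}=-\ad_uA^{-1}$,
\[
\dot v+v=(\Id-\ad_u)A^{-1}z+A^{-1}(\Id-J)A\,\tb+(\Id-A^{-1}JA\cK)\,\eta .
\]
Each of the three terms is $O(|z|)$, by \eqref{eq:taylor}, (B1), (B2) and $|\tb|\le r$. Therefore
\begin{equation}\label{eq:v}
\tfrac{d}{dt}|v|^2=|\dot v+v|^2-|\dot v|^2-|v|^2\le C_1|z|^2-|v|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: add the two inequalities.}
Given $\delta>0$, choose $\varepsilon\in(0,1]$ such that
\begin{equation}\label{eq:eps}
\varepsilon\big((C_1+1)|z|^2-\delta\big)\le\kappa|\nabla f(z)|^2\qquad\text{for all }|z|\le r .
\end{equation}
This is possible because the left side is negative near $z=0$, while $|\nabla f|$ has a positive lower bound on the rest of the ball. In case (ii), $|\nabla f(z)|/|z|$ has a positive lower bound, so $\delta=0$ is also allowed.

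Let $W=\cL+\varepsilon|v|^2$. By \eqref{eq:taylor} and $\tb=v-A^{-1}z$,
\[
W\le\cL+|v|^2\le C_2(|z|^2+|v|^2)\le C_3|x|^2 ,
\]
with $C_2$ and $C_3$ independent of $\varepsilon$ and $\delta$. Now \eqref{eq:energy}, \eqref{eq:v} and \eqref{eq:eps} give
\[
\dot W\le\varepsilon\,(\delta-|z|^2-|v|^2)\le-\frac{\varepsilon}{C_2}\,(W-C_2\delta).
\]
Integrating, and using $\cL\le W$, we obtain
\begin{equation}\label{eq:final}
\cL(x(t))\le C_3\,|x(t_0)|^2\,e^{-\varepsilon(t-t_0)/C_2}+C_2\delta .
\end{equation}

For (i), fix $\rho\in(0,r]$ and take $\delta=m(\rho)/(2C_2)$. Since $|x(t_0)|\le r$, the right side of \eqref{eq:final} is less than $m(\rho)$ for $t\ge t_0+T$, where $T$ does not depend on $t_0$ or on the trajectory. From then on $|x(t)|<\rho$.

For (ii), take $\delta=0$. In this case $\cL(x)/|x|^2$ has a positive lower bound on the ball, so \eqref{eq:final} is the required exponential estimate.
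\end{proof}

\begin{remark}
Theorem \ref{thm:main} dispenses with the matrix representation and with the differentiability conditions (A3) of \cite{KTML}. It also supplies a convergence time that is uniform in $t_0$, which Barbalat's lemma alone does not give. As in \cite{KTML}, the bounds on $X$ may be imposed on $\hat X$ instead, because $\Ad_{\hat X}=\Ad_E\Ad_X$ and $E$ is confined to a compact set.
\end{remark}

\begin{remark}\label{rem:single}
The set $\Omega_r$ does not depend on $\mu$ or $k$. If these constants are only known to exist for each trajectory separately, then the origin is still stable and every solution starting in $\Omega_r$ still converges.
\end{remark}

\section{Example: Pose Estimation from Landmarks}\label{sec:example}

Let $X=(R,p)\in\mathsf{SE}(3)$ and $y_i=R^\top(\yo_i-p)$, where the landmarks $\yo_1,\dots,\yo_n\in\mathbb{R}^3$ do not lie on one line. Suppose that the position and the velocities are bounded. Then (B1) holds, since
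\[
\Ad_{(R,p)}=\begin{bmatrix}R&0\\ p_\times R&R\end{bmatrix}.
\]
For compact $\cN$, (B2) holds for every gain whose matrix in a right-invariant frame is bounded and has uniformly positive definite symmetric part while the error is in $\cN$. This includes both the symmetric and the non-symmetric gain of \cite[Section 7]{KTML}.

For $q\in\{2,4\}$, consider the right-invariant cost $\phi=\sum_i|\hat Ry_i+\hat p-\yo_i|^q$. With $z=(\omega,\nu)$ we have
\[
f(z)=P(z)+O(|z|^{q+1}),\qquad
\langle\nabla f(z),z\rangle=qP(z)+O(|z|^{q+1}),
\]
where $P(z)=\sum_i|\omega\times\yo_i+\nu|^q$. If $P(z)=0$, then $\omega$ is parallel to every $\yo_i-\yo_j$, which forces $z=0$. Thus $P$ is homogeneous and positive definite, and $0$ is a strict local minimum and an isolated critical point of $f$. For $q=2$, part (ii) of Theorem \ref{thm:main} applies. For $q=4$, the Hessian at $0$ vanishes and part (i) applies.

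\section{Conclusion}\label{sec:conclusion}

Under (B1) and (B2), both local stability results for the observer \eqref{eq:observer} follow from the single estimate \eqref{eq:final}. The only difference between them is whether the tolerance $\delta$ in \eqref{eq:eps} can be set to zero.

\section*{Appendix: The Original Hypotheses Imply (B1) and (B2)}

The conditions on $\Gamma$ and $\phi$ in \cite[Theorems 5.1 and 5.3]{KTML} imply those of parts (i) and (ii), respectively. Both theorems also assume the following:
\begin{itemize}
\item $G$ has a faithful representation $\Phi$ as a matrix Lie group;
\item $\Phi(X)$, $\Phi(X)^{-1}$, $u$ and $K$ are bounded along the trajectories;
\item $\sigma(K\sigma)\ge\underline{k}\,|\sigma|_{\hat X}^2$ for $\sigma\in T^*_{\hat X}G$, for some $\underline{k}>0$ and some continuous family of norms $|\cdot|_{\hat X}$.
\end{itemize}
We take the bounds to be common to the trajectories over which uniformity is asserted; see Remark \ref{rem:single} for the other reading. As usual, a matrix Lie group is closed in the general linear group. The distance $\|\Phi(E)-\Id\|$ used in \cite{KTML} is comparable to $|\log E|$ near $I$.

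The injective map $T_I\Phi$ turns $\Ad_X$ into conjugation by $\Phi(X)$, which gives (B1). Next take $\cN$ compact. While the error is in $\cN$, the matrices $\Phi(\hat X)=\Phi(E)\Phi(X)$ and their inverses are bounded. Since $\Phi(G)$ is closed, $\hat X$ stays in a fixed compact subset of $G$. Over this set, $|\sigma|_{\hat X}$ is uniformly equivalent to $|\xi|$, where $\xi=\Gamma(T_IL_{\hat X})^*\sigma$. By \eqref{eq:K}, $\cK$ is therefore bounded and $\langle\xi,\cK\xi\rangle=\sigma(K\sigma)\ge k|\xi|^2$ for some $k>0$. This is (B2).

Closedness is not needed if the norms are left invariant, right invariant, or induced by the Frobenius norm. In these cases the equivalence of norms follows directly from the bounds on $\Phi(\hat X)^{\pm1}$.

One of these two conventions is needed, since the statement fails for a non-closed image with an arbitrary continuous norm. To see this, represent $G=\mathbb{R}$ as a dense line in a two-dimensional torus. Take $y=X=t$, $\phi=\frac12(\hat X-y)^2$, $\Gamma=1$, $K=e^{-\hat X^2}$ and $|\sigma|_{\hat X}=\sqrt K\,|\sigma|$. Then $-2K\cL\le\dot\cL\le0$. Hence $\hat X-t$ is bounded, $\int K\,dt<\infty$, and no nonzero error tends to zero.

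\end{document}
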